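\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Aact}{\mathcal{A}_{\mathrm{act}}}
\newcommand{\Acon}{\mathcal{A}_{\mathrm{con}}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\bD}{\bar{\Delta}}

\begin{document}

\title{Sharp Regret Bounds for Combinatorial Bandits with Graph Feedback}
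\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial bandit with graph feedback, the learner picks $S$ of $K$ arms per round and sees the rewards of their out-neighbors in a directed graph with independence number $\alpha$. For stochastic rewards with gap $\Delta_*$, Wen, Han and Zhou obtained regret $O((\alpha\log^2K+S)\log(KT)/\Delta_*)$ and $\widetilde O(\sqrt{\alpha ST}+S\sqrt T)$ over $T$ rounds. We determine both rates up to universal constants. Let $M=\max\{S,\alpha\}$ and $H=M\log(eK/M)$. A single elimination algorithm has expected regret $O((H+\alpha\log_+(ST\Delta_*^2/H))/\Delta_*)$ and $O(\sqrt{STH})$. In particular, the coefficient of $\log T$ drops from $\alpha\log^2K+S$ to $\alpha$. For every $K\ge 2S$ and every $\alpha$, we construct a graph on which matching lower bounds hold for all policies.
\end{abstract}

\section{Introduction}

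Many sequential decision problems call for several actions at once: a recommender fills a slate, and an advertiser bids on several platforms. Combinatorial bandits model such problems by letting the learner choose $S$ out of $K$ arms in each round. Often a chosen arm also reveals the rewards of other arms. This side information is described by a directed \emph{feedback graph} \cite{MS11,Wen25}, whose effect on the regret is governed by its independence number $\alpha$.

For stochastic rewards, Wen, Han and Zhou \cite{WHZ25} showed that the natural upper confidence bound algorithm can make poor use of the graph. They proposed an elimination algorithm that classifies arms as confirmed, active or eliminated. By their Theorems 2.1 and 2.3, with probability $1-\delta$ its regret over $T$ rounds is both
\begin{equation}\label{eq:old}
O\left(\log(2KT/\delta)\,\frac{\alpha\log^2K+S}{\Delta_*}\right)
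\quad\text{and}\quad
O\left(\log^2K\sqrt{\log(2KT/\delta)}\,\big(\sqrt{\alpha ST}+S\sqrt T\big)\right),
\end{equation}
where $\Delta_*$ is the difference between the $S$-th and $(S+1)$-th largest means. These bounds leave two questions open:
\begin{enumerate}
\item What is the coefficient of $\log(T)/\Delta_*$? It is $\alpha\log^2K+S$ in \eqref{eq:old}, and of order at most $\alpha$ in the lower bounds of \cite{WHZ25}. The ratio can be of order $K$.
\item Which of the logarithmic factors in the minimax regret are necessary?
\end{enumerate}
This paper answers both, in the worst case over graphs with given $K$ and $\alpha$.

\subsection{Our Contributions}

Write $M=\max\{S,\alpha\}$ and $H=M\log(eK/M)$.
\begin{enumerate}
\item We give an elimination algorithm whose expected regret, on every directed graph with self-loops, is simultaneously
\begin{equation}\label{eq:new}
O\left(\frac{H+\alpha\log_+(ST\Delta_*^2/H)}{\Delta_*}\right)
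\qquad\text{and}\qquad O\big(\sqrt{STH}\big).
\end{equation}
Both follow from a finer bound in which the $\alpha$ best suboptimal arms enter through their own gaps (Theorem~\ref{thm:upper}). Its high-probability version improves both bounds in \eqref{eq:old}.
\item We prove lower bounds that match \eqref{eq:new} up to universal constants for all $K\ge2S$ and all $\alpha$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). They require no consistency assumption on the policy.
\item For $S=1$ the minimax bound reads $O(\sqrt{\alpha T\log(eK/\alpha)})$. To our knowledge, this rate was not known for general directed graphs, even with stochastic rewards.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
 & $\Delta_*\times{}$gap-dependent regret & Minimax regret\\
\midrule
\cite{WHZ25} & $(\alpha\log^2K+S)\log(KT)$ & $\log^2K\sqrt{STM\log(KT)}$\\[2pt]
\cite{Wen25} & none & $\sqrt{ST(S+\alpha\log(KT))\log(K/S)}$\\[2pt]
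This paper (tight) & $M\log(eK/M)+\alpha\log_+(ST\Delta_*^2/H)$ & $\sqrt{STM\log(eK/M)}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the expected regret for directed graphs and $K\ge 2S$, up to constants.}
\end{table}

\subsection{Related Work}

\paragraph{Combinatorial Bandits.}
The closest work is \cite{WHZ25}, whose three categories of arms we keep. Wen \cite{Wen25} proved the bound in the second row of the table, which also covers adversarial rewards, and a lower bound $\Omega(S\sqrt{T\log(K/S)}+\sqrt{\alpha ST})$ for large $T$. At the two extremes, our minimax bound recovers the known rates $O(\sqrt{KST})$ for semi-bandit feedback \cite{ABL14} and $O(S\sqrt{T\log(eK/S)})$ for full information \cite{KWK10}. Under semi-bandit feedback, logarithmic regret in terms of the individual gaps is also known \cite{KWAEE14}.

\paragraph{Bandits with Graph Feedback.}
For $S=1$ and adversarial rewards, Eldowa et al.\ \cite{EECC23} obtained $O(\sqrt{\alpha T\log(eK/\alpha)})$ on undirected graphs. The lower bound of Chen, He and Zhang \cite{CHZ23} shows that this is tight on disjoint unions of equal cliques. The bounds we know of for directed graphs have further logarithms, such as $O(\sqrt{\alpha T\log^3K})$ in \cite{ZL19} and the recent first-order bound of \cite{ZZLM26}. For stochastic rewards, Cohen, Hazan and Koren \cite{CHK16} bound the regret through the $O(\alpha\log K)$ smallest gaps; see also \cite{LTW20}. Other work, again for $S=1$, uses finer properties of the graph than $\alpha$ \cite{BES14,WGS15,KC23}. Those bounds can be smaller than ours on particular graphs.

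\paragraph{Elimination-based Algorithms.}
Several of our ingredients are classical. Confidence widths with a truncated logarithm come from \cite{AB09,AO10}. Our shortlisting stages are a variant of median elimination \cite{EMM06,KS10}, which Karnin, Koren and Somekh \cite{KKS13} used to set an elimination benchmark. Our exploration rule rests on the fact that the fractional domination number of a digraph is at most $2\alpha$ \cite{HLNT18}, and on the exponential potential method for covering problems \cite{You95}. We also bound parts of the regret by the regret itself, as in \cite{ZS21}. What is new is an analysis that allows arms to be wrongly confirmed or eliminated and charges each mistake to an estimation error, together with a use of the spare slots that costs no factor $\log T$.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$, with natural logarithms. The set of out-neighbors of a vertex $a$ is $\Nout(a)$, and $\Nout(U)$ is its union over $a\in U$. A set is independent if no edge, in either direction, joins two distinct members. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only universal constants, and $C$ is a universal constant that may change between occurrences.

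\section{Combinatorial Bandits with Graph Feedback}

\subsection{Problem Formulation}

Fix $1\le S<K$, a horizon $T$, and a known directed graph $G$ on $[K]$ that has all self-loops and independence number $\alpha$. The reward vectors $r_t\in[0,1]^K$ are i.i.d.\ over time with mean $\mu$. Their coordinates may be dependent. In round $t$ the learner plays a \emph{decision} $V_t\subseteq[K]$ of size $S$ and observes $r_{t,a}$ for $a\in\Nout(V_t)$.

For the analysis of the algorithm, label the arms so that $\mu_1\ge\dots\ge\mu_K$. The regret of a policy $\pi$ is
\[
\reg(\pi)=\sum_{t=1}^T\gap(V_t),\qquad\text{where}\quad \gap(V)=\sum_{i=1}^S\mu_i-\sum_{a\in V}\mu_a .
\]
For $a>S$ let $\Delta_a=\mu_S-\mu_a$, and let $\Delta_*=\Delta_{S+1}$, which may be zero. Every decision satisfies
\begin{equation}\label{eq:gaplower}
\gap(V)\ge\sum_{a\in V\setminus[S]}\Delta_a .
\end{equation}
Given a parameter $\delta\in(0,1]$, define
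\begin{equation}\label{eq:params}
M=\max\{S,\alpha\},\qquad \lambda=\log\frac{eK}{M\delta},\qquad H=M\lambda,\qquad \rho=\sqrt{\frac{H}{ST}} .
\end{equation}
For bounds in expectation one takes $\delta=1$, which gives the $H$ of the introduction. The quantity $\rho$ is the scale of the smallest gap worth resolving. We put $\bD_a=\max\{\Delta_a,\rho\}$ and $\bD=\max\{\Delta_*,\rho\}$.

\subsection{A Phased Elimination Algorithm}

As in \cite{WHZ25}, the algorithm always plays a confirmed set $\Acon$ and fills the other $s=S-|\Acon|$ slots from an active set $\Aact$. It runs in phases $\ell=1,2,\dots$, with sample sizes and widths
\begin{equation}\label{eq:width}
n_\ell=2^\ell\lceil\lambda\rceil,\qquad
w_\ell=\min\left\{1,\;4\sqrt{\frac{\lambda+\log_+(1/(n_\ell\rho^2))}{n_\ell}}\right\}.
\end{equation}
Three changes account for the improvement over \eqref{eq:old}.

First, the factor $\log^2K$ in \eqref{eq:old} comes from observing all active arms once and then starting over. Algorithm~\ref{alg:sweep} plans all $n$ observations together and favors the arms that have fallen behind. It needs only $O(\alpha n)$ pulls once $n\ge\log(K/\alpha)$.

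Second, when $s$ is much larger than $\alpha$, most slots are not needed for exploration. We fill them from an \emph{incumbent} $\hV$, the decision that looked best in the previous phase. Precisely, to \emph{explore} a set $D\subseteq\Aact$ with $|D|\le s$ means to play, for one round,
\[
\Acon\;\cup\; D\;\cup\;\big\{\text{any $s-|D|$ arms of }(\hV\cap\Aact)\setminus D\big\}.
\]
We call the pulls of $D$ \emph{exploratory}, and we call the round \emph{full} if $|D|=s$. The incumbent becomes accurate well before its accuracy can be certified, and this removes the term $S\log T$.

Third, the width \eqref{eq:width} is too narrow for a union bound over the arms, so we allow some arms to be misclassified. If $\alpha\gg S$, the overestimated arms may outnumber the slots and distort the benchmark for elimination. We therefore resample shrinking shortlists of the best-looking arms before setting the benchmark. Algorithm~\ref{alg:main} gives the details; ties are broken arbitrarily.

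\begin{algorithm}[ht]
\caption{Phased Elimination with an Incumbent}\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} $G$, $\alpha$, $S$, $T$ and $\delta\in(0,1]$.\;
\textbf{Initialize:} $\Acon\gets\varnothing$, $\Aact\gets[K]$, and $\hV\gets$ any decision.\;
\For{phase $\ell=1,2,\dots$, stopping after round $T$,}{
$n\gets n_\ell$, \ $s\gets S-|\Acon|$, \ $B_0\gets\Aact$, \ $J\gets\lfloor\log_{32}(\min\{\alpha,|B_0|\}/S)\rfloor_+$.\;
Stage $0$: run Algorithm~\ref{alg:sweep}, and set $u_a\gets\hmu^{(0)}_a$ for $a\in B_0$.\;
\For{stage $j=1$ \KwTo $J$}{
Let $B_j$ be the $m_j=32^{J+1-j}S$ arms of $B_{j-1}$ with the largest $u_a$.\;
Explore $B_j$ in cyclic order, $s$ arms per round, until each has $4^jn$ new samples.\;
For $a\in B_j$, let $\hmu_a^{(j)}$ be the mean of these $4^jn$ samples, and set $u_a\gets\min\{u_a,\hmu^{(j)}_a\}$.\;
}
Let $B_{J+1}$ be the $s$ arms of $B_J$ with the largest $u_a$, and let $\theta\gets\min_{a\in B_{J+1}}u_a$.\;
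Set the scores $\tmu_a\gets u_a$ for $a\in B_{J+1}$ and $\tmu_a\gets\min\{u_a,\theta\}$ for $a\in B_0\setminus B_{J+1}$.\;
$\hV\gets\Acon\cup B_{J+1}$.\;
$\Acon\gets\Acon\cup\{a\in B_0:\tmu_a>\theta+2w_\ell\}$ \ and \ $\Aact\gets\{a\in B_0:|\tmu_a-\theta|\le2w_\ell\}$.\;
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Weighted Sweep}\label{alg:sweep}
\DontPrintSemicolon
\textbf{Input:} arms $B_0$, sample size $n$, number of free slots $s$.\;
\textbf{Initialize:} $\beta\gets\max\{\alpha,\lceil Ke^{-n}\rceil\}$, and $c_a\gets0$ for $a\in B_0$.\;
\While{some $a\in B_0$ has $c_a<n$}{
$A\gets\{a\in B_0:c_a<n\}$ and $D\gets\varnothing$.\;
\While{$A\ne\varnothing$ and $|D|<\min\{s,\beta\}$}{
Choose $v\in A$ maximizing $\sum_{a\in\Nout(v)\cap A}2^{-c_a}$.\;
$D\gets D\cup\{v\}$ and $A\gets A\setminus\Nout(v)$.\;
}
Explore $D$. For each $a\in\Nout(D)\cap B_0$ with $c_a<n$, record its reward and add $1$ to $c_a$.\;
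}
\textbf{Output:} for each $a\in B_0$, the mean $\hmu_a^{(0)}$ of its $n$ recorded rewards.\;
\end{algorithm}

Only arms of $B_{J+1}$ can be confirmed in a phase. None of them is eliminated, and one with score $\theta$ stays active. Hence $s\ge1$ and $\Acon\subseteq\hV\subseteq\Acon\cup\Aact$ at the start of every phase, and the algorithm is well defined. Given $\alpha$, it runs in time polynomial in $K$ and $T$.

\subsection{Algorithmic Properties}

For the analysis we let the algorithm continue past round $T$, so that every phase is completed. The first lemma counts the pulls in a phase.

\begin{lemma}\label{lem:schedule}
Every phase, with its values of $n,s,\beta,J$ and $m_1=32^JS$, satisfies the following.
\begin{enumerate}[(A)]
\item Stage $0$ lasts at most $15n\beta/\min\{s,\beta\}$ rounds. It makes at most $15n\beta$ exploratory pulls, and at most $n$ of any one arm. Moreover, $\beta\le\min\{M,\alpha+Ke^{-n}\}$.
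\item At most $15n$ rounds of the phase are not full.
\item Stage $j\ge1$ explores each arm at most $4^jn+1$ times. Stages $1,\dots,J$ together make at most $6\alpha n$ exploratory pulls, and stages $2,\dots,J$ at most $m_1n$.
\item If arm $a$ is explored $P_a$ times in the phase, then $(\sum_aP_a^2)^{1/2}\lesssim n\sqrt K$.
\end{enumerate}
\end{lemma}

Let $\Acon^\ell$, $\Aact^\ell$ and $\hV_\ell$ be the values at the end of phase $\ell$, with $\ell=0$ for the initial values. The decisions still available at that point are
\[
\Vcal_\ell=\{V:\ |V|=S,\ \Acon^\ell\subseteq V\subseteq\Acon^\ell\cup\Aact^\ell\}.
\]
Let $V^*_\ell$ be the best of them, obtained by completing $\Acon^\ell$ with the active arms of smallest index. Then $V_0^*=[S]$. Since $\hV_\ell\in\Vcal_\ell\subseteq\Vcal_{\ell-1}$,
\begin{equation}\label{eq:monotone}
\gap(V^*_{\ell-1})\le\gap(V^*_\ell)\le\gap(\hV_\ell).
\end{equation}

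In place of an event on which all estimates are accurate, we track the amount by which the errors exceed a tolerance $\eta\ge0$. With $\tmu$ denoting the scores of phase $\ell$, define
\begin{align*}
X_\ell(\eta)&=\sum_{i\in V^*_{\ell-1}\cap\Aact^{\ell-1}}(\mu_i-\tmu_i-\eta)_+\;+\sum_{a\in\hV_\ell\cap\Aact^{\ell-1}}(\tmu_a-\mu_a-\eta)_+,\\
Z_\ell(\eta)&=\Big(K\sum_{a\in\Aact^{\ell-1}}(\tmu_a-\mu_a-\eta)_+^2\Big)^{1/2}.
\end{align*}
Both vanish for $\eta\ge1$, because scores and means lie in $[0,1]$.

\begin{lemma}\label{lem:errors}
For every $\ell\ge1$ and every fixed $\eta\ge0$,
\[
\E X_\ell(\eta)\lesssim\frac{SK}{M\sqrt{n_\ell}}\,e^{-n_\ell\eta^2/8}
\qquad\text{and}\qquad
\E Z_\ell(\eta)\le\frac{K}{\sqrt{n_\ell}}\,e^{-n_\ell\eta^2/8}.
\]
\end{lemma}

Summing over all arms would give a factor $K$ in the first bound. The shortlists reduce it to $SK/M$, which is why $\log(eK/M)$ suffices in the width. The next lemma is deterministic and converts errors into regret.

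\begin{lemma}\label{lem:properties}
For every phase $\ell\ge1$, with scores $\tmu$, the following hold.
\begin{enumerate}[(A)]
\item $\gap(V^*_\ell)\le\gap(V^*_{\ell-1})+X_\ell(w_\ell)$.
\item For every $\eta\ge0$, \ $\gap(\hV_\ell)\le\gap(V^*_{\ell-1})+2\eta\,|\hV_\ell\setminus V^*_{\ell-1}|+X_\ell(\eta)$.
\item For every $\eta\ge w_\ell$ and all $U,V\in\Vcal_\ell$,
\[
\gap(V)\le\gap(U)+X_\ell(\eta)+\sum_{a\in V\setminus U}\big(6\eta+(\tmu_a-\mu_a-\eta)_+\big).
\]
\end{enumerate}
\end{lemma}

Claims (A) and (C) are error-tolerant counterparts of Lemma~2 in \cite{WHZ25}. Claim (A) bounds the permanent loss from wrong confirmations and eliminations, and claim (C) says that an exploratory pull costs about $w_\ell$. Claim (B) holds at every tolerance, including those far below $w_\ell$. The cost of the incumbent is therefore free of the $\log T$ contained in the width.

\subsection{Regret Bounds}

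Our main result is the following bound, stated in the notation of \eqref{eq:params}.

\begin{theorem}[Instance-dependent regret]\label{thm:upper}
Fix $\delta\in(0,1]$ and let
\[
\Bcal=\frac{H}{\bD}+\sum_{a=S+1}^{\min\{S+\alpha,K\}}\frac{\log(\bD_a/\rho)}{\bD_a}.
\]
Then $\E\,\reg(\mathrm{Alg}~\ref{alg:main})\le C\Bcal$. Moreover, $\reg(\mathrm{Alg}~\ref{alg:main})\le C\Bcal$ with probability at least $1-\delta$.
\end{theorem}

The function $x\mapsto(1+\log(x/\rho))/x$ decreases on $[\rho,\infty)$. Since $\alpha\le H$ and $H/\rho=\sqrt{STH}$, it follows that
\begin{equation}\label{eq:simplify}
\Bcal\lesssim\frac{H+\alpha\log(\bD/\rho)}{\bD}\le\sqrt{STH}.
\end{equation}

\begin{corollary}[Gap-dependent and minimax regret]\label{cor:upper}
In expectation, and also with probability at least $1-\delta$, the regret of Algorithm~\ref{alg:main} is at most
\[
C\min\left\{\frac{M\log\frac{eK}{M\delta}+\alpha\log_+(ST\Delta_*^2/H)}{\Delta_*},\ \sqrt{STM\log\frac{eK}{M\delta}}\right\}.
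\]
\end{corollary}

As $ST\Delta_*^2/H\le T$, Corollary~\ref{cor:upper} implies both bounds in \eqref{eq:old}.

For the lower bounds, define a graph $G_{K,\alpha}$ as follows. Split $[K]$ into $\alpha$ groups, each of size at least $\lfloor K/\alpha\rfloor$, and call one arm in each group its \emph{probe}. Include all self-loops, and all edges $(a,a')$ within a group for which $a'$ is not the probe. This graph has independence number $\alpha$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge2S$, $\alpha\in[K]$, $T\ge1$ and $\Delta\in(0,\frac14]$, and take $\delta=1$ in \eqref{eq:params}. Fix any policy on $G_{K,\alpha}$. Let $R$ be the supremum of its expected regret over environments with independent Bernoulli rewards and $\Delta_*=\Delta$. Then:
\begin{itemize}
\item[(L1)] $R\gtrsim\min\{ST\Delta,\ H/\Delta\}$. If $\alpha<16S$, this holds on every graph with $K$ vertices.
\item[(L2)] $R\gtrsim\dfrac{\alpha}{\Delta}\log_+\dfrac{ST\Delta^2}{2M}$.
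\end{itemize}
\end{theorem}

\begin{corollary}[Optimal rates]\label{cor:tight}
Let $K\ge2S$ and $\delta=1$. Let $G$ range over the directed graphs on $[K]$ with all self-loops and independence number $\alpha$, and let $\nu$ range over reward distributions. For every $T\ge1$,
\[
\max_G\inf_\pi\sup_\nu\E_\nu\reg(\pi)\asymp\min\{ST,\sqrt{STH}\}.
\]
If $\alpha<16S$, this rate holds for each $G$ individually. For every $\Delta\in[\rho,\frac14]$,
\[
\max_G\inf_\pi\sup_{\nu:\,\Delta_*\ge\Delta}\E_\nu\reg(\pi)\asymp\frac{H+\alpha\log(ST\Delta^2/H)}{\Delta}.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from $\reg\le ST$ and \eqref{eq:simplify}, whose middle term is nonincreasing in $\bD$. For the first lower bound, apply (L1) with $\Delta=\min\{\rho,\frac14\}$. For the second, (L1) gives $R\gtrsim H/\Delta$ because $\Delta\ge\rho$. Combine this with (L2) and the inequality $\alpha\log(ST\Delta^2/H)\le H+\alpha\log_+(ST\Delta^2/(2M))$.
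\end{proof}

\begin{remark}
Unlike the algorithm of \cite{WHZ25}, ours takes $\alpha$ as an input. Any integer in $[K]$ that bounds the independence number from above may be used, and it then replaces $\alpha$ in Theorem~\ref{thm:upper}. We have not optimized the constants. We do not claim tightness for $S>K/2$, nor for each individual graph beyond what Corollary~\ref{cor:tight} states.
\end{remark}

\appendix

\section{Regret Upper Bounds}

This section proves the three lemmas and then Theorem~\ref{thm:upper}. The standard facts we use are collected in Appendix~\ref{app:aux}.

\subsection{Proof of Lemma~\ref{lem:schedule}}

\textbf{Claim (A).} Let $b=\min\{s,\beta\}$. Call an arm of $B_0$ \emph{deficient} if $c_a<n$, give it weight $2^{-c_a}$, and let $\Psi$ be the total weight of the deficient arms. Initially $\Psi\le K$.

By Lemma~\ref{lem:turan}, each choice of $v$ removes at least a fraction $1/(2\beta)$ of the weight remaining in $A$. When the inner loop ends, either $A$ is empty or $b$ choices were made. The weight left in $A$ is thus at most
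\[
e^{-b/(2\beta)}\Psi\le\Big(1-\frac b{3\beta}\Big)\Psi ,
\]
where we used $e^{-y}\le1-2y/3$ on $[0,\frac12]$. Every other deficient arm is observed and loses at least half of its weight. Each round therefore multiplies $\Psi$ by at most $1-b/(6\beta)$. After $\lceil12n\beta/b\rceil$ rounds we have $\Psi\le Ke^{-2n}\le\beta2^{-n}$, and so
\[
\sum_{a\in B_0}(n-c_a)\le\sum_{a\text{ deficient}}2^{n-c_a}=2^n\Psi\le\beta .
\]
A round with $|D|=b$ lowers the left side by at least $b$, because the arms of $D$ are deficient and observe themselves. A round with $|D|<b$ observes every deficient arm, and this can happen at most $n$ times in the whole sweep. The number of rounds is thus at most $12n\beta/b+1+\beta/b+n\le15n\beta/b$.

Each round has at most $b$ exploratory pulls. An arm is explored only while it is deficient, hence at most $n$ times. Finally, $n\ge\lambda$ gives $Ke^{-n}\le M$, so $\beta\le M$; and $\alpha\ge1$ gives $\beta\le\alpha+Ke^{-n}$.

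\medskip\noindent\textbf{Claim (B).} All rounds of stages $j\ge1$ are full. If $b=\beta$, stage $0$ has at most $15n$ rounds. If $b=s$, its rounds that are not full have $|D|<b$, and there are at most $n$ of those.

\medskip\noindent\textbf{Claim (C).} Assume $J\ge1$, so that $m_1\le\alpha$. Since $s\le m_j$, the last round of stage $j$ gives each arm at most one extra pull, which proves the first statement. Stage $1$ then makes at most $5m_1n$ exploratory pulls. The later stages make at most
\[
\frac{17}{16}\,m_1n\sum_{j\ge2}32^{1-j}4^j=\frac{17}{16}\cdot\frac47\,m_1n\le m_1n .
\]

\noindent\textbf{Claim (D).} We have $m_j\le32^{1-j}K$ and $4<\sqrt{32}$. The triangle inequality gives
\[
\Big(\sum_aP_a^2\Big)^{1/2}\le n\sqrt K+\sum_{j=1}^J2\cdot4^jn\sqrt{m_j}\lesssim n\sqrt K .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:errors}}

Write $n=n_\ell$ and condition on the history before phase $\ell$. This fixes $B_0$, $V^*_{\ell-1}$, $J$ and the sizes of all the $B_j$. Use the formula $m_j=32^{J+1-j}S$ also for $j=J+1$. Then
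\begin{equation}\label{eq:sizes}
|B_{j-1}|\le32\,\frac KM\,m_j\qquad(1\le j\le J+1).
\end{equation}
For $j\ge2$ this holds because $|B_{j-1}|=32m_j$. For $j=1$, note that $|B_0|\le\frac KM\min\{M,|B_0|\}$, and that $\min\{M,|B_0|\}\le32^{J+1}S$ by the choice of $J$.

For $0\le j\le J$ and $a\in B_j$, define
\[
e_{j,a}=\big(|\hmu_a^{(j)}-\mu_a|-2^{-j}\eta/4\big)_+ .
\]
Set $e_{j,a}=0$ for $a\notin B_j$, and let $Y_j=\sum_ae_{j,a}$. The set $B_j$ and the rounds averaged in $\hmu_a^{(j)}$ are determined when stage $j$ begins. Given the past, $\hmu^{(j)}_a$ is therefore a mean of $4^jn$ independent samples. Lemma~\ref{lem:hoeffding} gives
\begin{equation}\label{eq:eja}
\E e_{j,a}\le2^{-j}\phi\quad\text{and}\quad\E Y_j\le2^{-j}|B_j|\phi,\qquad\text{where }\phi=\frac{2}{\sqrt n}e^{-n\eta^2/8}.
\end{equation}

\paragraph{Overestimates.}
We have $\hV_\ell\cap\Aact^{\ell-1}=B_{J+1}\subseteq B_J$, and $\tmu_a\le\hmu_a^{(J)}$ on this set. The second sum in $X_\ell(\eta)$ is thus at most $Y_J$. By \eqref{eq:sizes} and \eqref{eq:eja}, $\E Y_J\le32(SK/M)\phi$.

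Also, $\tmu_a\le\hmu_a^{(0)}$ for all $a\in B_0$. Lemma~\ref{lem:hoeffding} then gives $\E Z_\ell(\eta)^2\le K^2e^{-2n\eta^2}/(2n)$, and Jensen's inequality yields the bound on $\E Z_\ell(\eta)$.

\paragraph{Underestimates.}
For $1\le j\le J+1$, let $\theta_j$ be the value of $\min_{a\in B_j}u_a$ at the moment $B_j$ is selected, so that $\theta_{J+1}=\theta$. We first bound how far these cutoffs can fall.

Suppose $\theta_{j+1}<\theta_j$ for some $1\le j\le J$, and let $a\in B_j\setminus B_{j+1}$. Before stage $j$ we have $u_a\ge\theta_j$, so $\hmu_a^{(j-1)}\ge\theta_j$. After stage $j$ we have $u_a\le\theta_{j+1}$, so $\hmu^{(j)}_a\le\theta_{j+1}$. Hence
\[
\theta_j-\theta_{j+1}\le\hmu_a^{(j-1)}-\hmu_a^{(j)}\le3\cdot2^{-j}\eta/4+e_{j-1,a}+e_{j,a}.
\]
There are at least $m_j/2$ such arms $a$. Averaging over them and summing over $j$ gives
\begin{equation}\label{eq:drop}
\sum_{j=1}^J(\theta_j-\theta_{j+1})_+\le\frac{3\eta}4+Y,\qquad\text{where } Y=\sum_{j=1}^J\frac{2(Y_{j-1}+Y_j)}{m_j}.
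\end{equation}
By \eqref{eq:sizes} and \eqref{eq:eja}, $\E Y\lesssim(K/M)\phi$.

Now fix $i\in B_0$. The final value of $u_i$ is one of its empirical means, so $u_i\ge\mu_i-\eta/4-\sum_je_{j,i}$. If $i\in B_{J+1}$, then $\tmu_i=u_i$. Otherwise let $j$ be the first index with $i\notin B_j$. Then $u_i\le\theta_j\le\theta+3\eta/4+Y$ by \eqref{eq:drop}, and so $\tmu_i=\min\{u_i,\theta\}\ge u_i-3\eta/4-Y$. In both cases,
\[
(\mu_i-\tmu_i-\eta)_+\le Y+\sum_{j=0}^Je_{j,i}.
\]
The right side has expectation $O((K/M)\phi)$. Summing over the at most $S$ arms of $V^*_{\ell-1}\cap B_0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:properties}}

Match the arms $i\in V^*_{\ell-1}\setminus\hV_\ell$ one-to-one with the arms $a\in\hV_\ell\setminus V^*_{\ell-1}$. In each pair $(i,a)$, both arms lie in $\Aact^{\ell-1}$ and $\tmu_i\le\theta\le\tmu_a$. For every $\eta\ge0$,
\begin{equation}\label{eq:pair}
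\mu_i-\mu_a\le2\eta-(\tmu_a-\tmu_i)+(\mu_i-\tmu_i-\eta)_++(\tmu_a-\mu_a-\eta)_+ .
\end{equation}

\noindent\textbf{Claim (A).} If a pair has $\tmu_a-\tmu_i\le2w_\ell$, then both scores are within $2w_\ell$ of $\theta$, and both arms stay active. Starting from $\hV_\ell$, replace $a$ by $i$ in every such pair. The resulting decision lies in $\Vcal_\ell$, and it differs from $V^*_{\ell-1}$ only in the pairs with $\tmu_a-\tmu_i>2w_\ell$. Summing \eqref{eq:pair} over those pairs with $\eta=w_\ell$ shows that its gap is at most $\gap(V^*_{\ell-1})+X_\ell(w_\ell)$.

\medskip\noindent\textbf{Claim (B).} Sum \eqref{eq:pair} over all pairs and use $\tmu_a\ge\tmu_i$.

\medskip\noindent\textbf{Claim (C).} Let $\tau=\theta+3\eta$. The sets $U\setminus V$ and $V\setminus U$ lie in $\Aact^\ell$ and have the same size, so
\[
\gap(V)-\gap(U)=\sum_{i\in U\setminus V}(\mu_i-\tau)+\sum_{a\in V\setminus U}(\tau-\mu_a).
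\]
Each $a\in\Aact^\ell$ has $\tmu_a\ge\theta-2\eta$. Hence $\tau-\mu_a\le6\eta+(\tmu_a-\mu_a-\eta)_+$, which bounds the second sum.

For the first sum, let $A^*=V^*_{\ell-1}\setminus\Acon^\ell$. This set consists of the arms of smallest index in $\Aact^{\ell-1}\setminus\Acon^\ell$, which contains $U\setminus V$. Also $|A^*|\ge S-|\Acon^\ell|\ge|U\setminus V|$. No arm $i\in A^*$ was confirmed, so $\tmu_i\le\theta+2\eta=\tau-\eta$. Therefore
\[
\sum_{i\in U\setminus V}(\mu_i-\tau)\le\sum_{i\in A^*}(\mu_i-\tau)_+\le\sum_{i\in A^*}(\mu_i-\tmu_i-\eta)_+\le X_\ell(\eta).
\]
This proves the lemma. \qed

\subsection{Instance-dependent Regret Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\rho>1$, then $\bD=\rho$ and the regret is at most $ST=H/\rho^2\le H/\bD$. So assume $\rho\le1$, which gives $\bD\le1$.

Put $\sigma=H/(T\bD)$. Any two decisions $U,V$ satisfy
\begin{equation}\label{eq:selfbound}
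\bD\,|V\setminus U|\le\gap(V)+\gap(U)+\sigma .
\end{equation}
Indeed, if $\bD=\rho$, then $\sigma=S\bD$. If $\bD=\Delta_*$, use \eqref{eq:gaplower} and $|V\setminus U|\le|V\setminus[S]|+|U\setminus[S]|$.

\paragraph{Step 1: the total error.}
Let $z_\ell=n_\ell\bD^2$, and define the deterministic tolerances
\[
\epsilon_\ell=\frac{\bD}{24}z_\ell^{-1/4}\ind[z_\ell\ge1],\qquad v_\ell=4\sqrt{\lambda/n_\ell},\qquad
\eta_\ell=\max\{w_\ell,\epsilon_\ell\},\qquad\eta'_\ell=\max\{v_\ell,\epsilon_\ell\}.
\]
We collect all estimation errors in the random variable
\[
\Xi=\sum_{\ell\ge1}\xi_\ell,\qquad \xi_\ell=TX_\ell(\eta_\ell)+n_\ell Z_\ell(\eta_\ell)+n_\ell X_\ell(\eta'_\ell).
\]
If $w_\ell=1$, the first two terms of $\xi_\ell$ vanish. Otherwise, \eqref{eq:width} and $e^{-\lambda}\le\delta M/K$ give
\[
e^{-n_\ell\eta_\ell^2/8}\le e^{-n_\ell w_\ell^2/16}e^{-n_\ell\epsilon_\ell^2/16}\le\frac{\delta M}{K}\min\{1,n_\ell\rho^2\}\,e^{-n_\ell\epsilon_\ell^2/16}.
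\]
In the same way, $e^{-n_\ell(\eta'_\ell)^2/8}\le(\delta M/K)e^{-n_\ell\epsilon_\ell^2/16}$ for all $\ell$. Lemma~\ref{lem:errors} now yields
\[
\E\xi_\ell\lesssim\delta\,(TS\rho^2+M+S)\sqrt{n_\ell}\,e^{-n_\ell\epsilon_\ell^2/16}.
\]
Here $TS\rho^2+M+S\le3H$. Since $z_\ell$ doubles in each phase,
\begin{equation}\label{eq:Xi}
\E\,\Xi\lesssim\frac{\delta H}{\bD}\Big(\sum_{\ell:\,z_\ell<1}\sqrt{z_\ell}+\sum_{\ell:\,z_\ell\ge1}\sqrt{z_\ell}\,e^{-\sqrt{z_\ell}/9216}\Big)\lesssim\frac{\delta H}{\bD}.
\end{equation}
The remaining steps show that, on every sample path,
\begin{equation}\label{eq:pathwise}
\reg(\mathrm{Alg}~\ref{alg:main})\lesssim\Bcal+\Xi .
\end{equation}
Both claims of the theorem then follow from \eqref{eq:Xi}, the second by Markov's inequality.

\paragraph{Step 2: the permanent loss.}
Let $\Lambda=\sigma+\sup_\ell\gap(V_\ell^*)$. By \eqref{eq:selfbound} and \eqref{eq:monotone}, we have $\bD|\hV_\ell\setminus V^*_{\ell-1}|\le2(\gap(\hV_\ell)+\sigma)$. Substituting this into Lemma~\ref{lem:properties}(B) gives, for every $\eta\ge0$,
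\begin{equation}\label{eq:contract}
\Big(1-\frac{4\eta}{\bD}\Big)\big(\gap(\hV_\ell)+\sigma\big)\le\gap(V^*_{\ell-1})+\sigma+X_\ell(\eta).
\end{equation}
Let $\kappa_\ell=4\epsilon_\ell/\bD\le\frac16$. If $\eta_\ell=\epsilon_\ell$, apply \eqref{eq:contract} with $\eta=\epsilon_\ell$, followed by \eqref{eq:monotone}. If $\eta_\ell=w_\ell$, apply Lemma~\ref{lem:properties}(A). In both cases,
\[
(1-\kappa_\ell)\big(\gap(V^*_\ell)+\sigma\big)\le\gap(V^*_{\ell-1})+\sigma+X_\ell(\eta_\ell).
\]
The nonzero $\kappa_\ell$ decrease geometrically with ratio $2^{-1/4}$, so $\prod_\ell(1-\kappa_\ell)^{-1}\lesssim1$. Iterating from $\gap(V_0^*)=0$ gives
\begin{equation}\label{eq:Lambda}
T\Lambda\lesssim T\sigma+T\sum_\ell X_\ell(\eta_\ell)\le\frac H\bD+\Xi .
\end{equation}

\paragraph{Step 3: the incumbents.}
For $\ell\ge1$, let $\mathcal T_\ell$ be the set of rounds $t\le T$ in phase $\ell+1$. In these rounds the incumbent is $\hV_\ell$ and $V_t\in\Vcal_\ell$. Put $T_\ell=|\mathcal T_\ell|$ and $F_\ell=\min\{T_\ell,15n_{\ell+1}\}$. We claim that
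\[
\gap(\hV_\ell)\le2\Lambda+2X_\ell(\eta_\ell')+2Sv_\ell\,\ind[v_\ell>\bD/8].
\]
If $v_\ell>\bD/8$, then $\eta'_\ell=v_\ell$ and the claim follows from Lemma~\ref{lem:properties}(B). Otherwise $\eta'_\ell\le\bD/8$ and it follows from \eqref{eq:contract}. Using $\sum_\ell F_\ell\le T$, $F_\ell\le30n_\ell$, \eqref{eq:Lambda} and $S\lambda\le H$, we obtain
\begin{equation}\label{eq:incumbent}
\sum_\ell F_\ell\,\gap(\hV_\ell)\lesssim T\Lambda+\Xi+S\sum_{\ell:\,n_\ell<1024\lambda/\bD^2}\sqrt{\lambda n_\ell}\lesssim\frac H\bD+\Xi .
\end{equation}

\paragraph{Step 4: the regret of one phase.}
Fix $\ell\ge1$ and let $\reg_\ell=\sum_{t\in\mathcal T_\ell}\gap(V_t)$. For $t\in\mathcal T_\ell$, set $U_t=V^*_\ell$ if round $t$ is full, and $U_t=\hV_\ell$ otherwise. In both cases every arm of $V_t\setminus U_t$ is explored in round $t$. Put
\[
W_\ell=\sum_{t\in\mathcal T_\ell}|V_t\setminus U_t|,\qquad\Gamma_\ell=T_\ell\Lambda+F_\ell\,\gap(\hV_\ell).
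\]
Lemma~\ref{lem:schedule}(B) gives $\sum_{t\in\mathcal T_\ell}(\gap(U_t)+\sigma)\le\Gamma_\ell$. Apply Lemma~\ref{lem:properties}(C) to $U_t,V_t$ with $\eta=\eta_\ell$, and sum over $t$. By Cauchy--Schwarz and Lemma~\ref{lem:schedule}(D), the terms $(\tmu_a-\mu_a-\eta_\ell)_+$ add up to $O(n_\ell Z_\ell(\eta_\ell))$. Hence
\begin{equation}\label{eq:phase}
\reg_\ell\le\Gamma_\ell+C\xi_\ell+6\eta_\ell W_\ell .
\end{equation}
It remains to bound the last term. Call $\ell$ \emph{late} if $w_\ell\le\bD/24$, and \emph{early} otherwise. If $\ell$ is late, then $\eta_\ell\le\bD/24$, and \eqref{eq:selfbound} gives
\begin{equation}\label{eq:late}
6\eta_\ell W_\ell\le\tfrac14(\reg_\ell+\Gamma_\ell).
\end{equation}

Suppose now that $\ell$ is early, so that $\eta_\ell=w_\ell$. Write $n=n_{\ell+1}$, and let the stages, $B_1$ and $m_1$ refer to phase $\ell+1$. We bound $W_\ell$ in two ways. Counting all exploratory pulls with Lemma~\ref{lem:schedule} gives
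\begin{equation}\label{eq:W1}
W_\ell\le21\alpha n+15nKe^{-n}.
\end{equation}

For the second bound, call an arm $a>S$ \emph{near} if $\Delta_a\le24w_\ell$, and \emph{far} otherwise. Let $k_\ell$ be the number of near arms, and let $\Phi$ be the number of pulls of far arms during $\mathcal T_\ell$. By \eqref{eq:gaplower}, $24w_\ell\Phi\le\reg_\ell$. Each arm of $V_t\setminus U_t$ is either far or belongs to
\[
Q=\{\text{near arms}\}\cup([S]\setminus\hV_\ell)\cup([S]\setminus V^*_\ell).
\]
Again by \eqref{eq:gaplower}, every decision $U$ has $|[S]\setminus U|=|U\setminus[S]|\le k_\ell+\gap(U)/(24w_\ell)$. Together with \eqref{eq:monotone}, this gives $|Q|\le3k_\ell+\gap(\hV_\ell)/(12w_\ell)$.

During $\mathcal T_\ell$, stages $0$ and $1$ explore each arm at most $\min\{T_\ell,6n\}\le F_\ell$ times. They therefore contribute at most $\Phi+F_\ell|Q|$ to $W_\ell$. The later stages contribute at most $m_1n$, and they contribute only if stage $1$ was completed by round $T$. In that case $B_1$ contains at least $m_1-S-k_\ell\ge m_1/2-k_\ell$ far arms, each pulled at least $4n$ times. This gives $m_1n\le\Phi/2+2nk_\ell$. Altogether,
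\begin{equation}\label{eq:W2}
W_\ell\le2\Phi+F_\ell|Q|+2nk_\ell\le\frac{\reg_\ell+\Gamma_\ell}{12w_\ell}+47nk_\ell .
\end{equation}

Use \eqref{eq:W1} if $k_\ell>\alpha$, and \eqref{eq:W2} otherwise. Since $w_\ell\le1$,
\[
6\eta_\ell W_\ell\le\tfrac12(\reg_\ell+\Gamma_\ell)+Cnw_\ell\min\{k_\ell,\alpha\}+CnKe^{-n}.
\]
Substitute this bound or \eqref{eq:late} into \eqref{eq:phase}, and move the multiple of $\reg_\ell$ to the left. For every $\ell\ge1$ we get
\begin{equation}\label{eq:phasefinal}
\reg_\ell\lesssim\Gamma_\ell+\xi_\ell+n_{\ell+1}Ke^{-n_{\ell+1}}+\ind[\ell\text{ early}]\,n_\ell w_\ell\min\{k_\ell,\alpha\}.
\end{equation}

\paragraph{Step 5: summing over phases.}
In phase $1$ we have $s=S$. By Lemma~\ref{lem:schedule}, the total number of pulls in that phase is at most $15n_1\max\{S,\beta\}+6\alpha n_1\le21Mn_1$. Its regret is thus $O(H)$.

By \eqref{eq:Lambda} and \eqref{eq:incumbent}, the first two terms of \eqref{eq:phasefinal} sum to $O(H/\bD+\Xi)$. Since $n_\ell\ge2\lambda$, we have $Ke^{-n_\ell}\le Me^{-n_\ell/2}$, so the third term sums to $O(M)$.

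For the last term, note that the near arms are $S+1,\dots,S+k_\ell$. If $\ell$ is early and $a$ is near, then $24w_\ell\ge\max\{\rho,\Delta_a\}=\bD_a$. Therefore
\begin{equation}\label{eq:last}
\sum_{\ell\text{ early}}n_\ell w_\ell\min\{k_\ell,\alpha\}\le\sum_{a=S+1}^{\min\{S+\alpha,K\}}\ \sum_{\ell:\,24w_\ell\ge\bD_a}n_\ell w_\ell .
\end{equation}
Fix $a$, and put $y_\ell=n_\ell\bD_a^2$ and $L=\lambda+\log(\bD_a/\rho)\ge1$. By \eqref{eq:width}, $n_\ell w_\ell^2\le16(2L+\log_+(1/y_\ell))$. The condition $24w_\ell\ge\bD_a$ thus forces $y_\ell\le CL$. Since $y_\ell$ doubles in each phase, the inner sum in \eqref{eq:last} is at most
\[
\frac4{\bD_a}\sum_{\ell:\,y_\ell\le CL}\sqrt{y_\ell\big(2L+\log_+(1/y_\ell)\big)}\lesssim\frac L{\bD_a}\le\frac{\lambda}{\bD}+\frac{\log(\bD_a/\rho)}{\bD_a}.
\]
As $\alpha\lambda\le H$, the right side of \eqref{eq:last} is $O(\Bcal)$. Finally $M\le H\le H/\bD\le\Bcal$, and \eqref{eq:pathwise} follows.
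\end{proof}

\section{Regret Lower Bounds}

This section proves Theorem~\ref{thm:lower}. All rewards are independent Bernoulli variables, and the arms are no longer labeled in order of their means.

\subsection{Proof of (L1)}

We split the problem into $S$ blocks, as in \cite{LKLS18,Wen25}. Within a block we compare a null environment with a mixture of alternatives, as Chen, He and Zhang \cite{CHZ23} do for $S=1$.

We will choose disjoint blocks $A_1,\dots,A_S\subseteq[K]$ and independent random arms $u_b\in A_b$. These $S$ arms have mean $\frac12+\Delta$ and all others have mean $\frac12$, so $\Delta_*=\Delta$. With $\triangle$ denoting symmetric difference, $\gap(V)=\frac\Delta2|V\triangle\{u_1,\dots,u_S\}|$. Hence
\begin{equation}\label{eq:blocks}
R\ge\frac\Delta2\sum_{b=1}^S\E\,\mathcal L_b,\qquad\text{where }\mathcal L_b=\sum_{t=1}^T\big|(V_t\cap A_b)\triangle\{u_b\}\big| .
\end{equation}
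Fix $b$ and condition on $u_{b'}$ for all $b'\ne b$. Let $\P_0$ be the law under which every arm of $A_b$ has mean $\frac12$. Let $L_{u,n}$ be the likelihood ratio of the first $n$ rewards of arm $u$, for mean $\frac12+\Delta$ against mean $\frac12$. Under $\P_0$ these ratios are independent over $u\in A_b$, and
\[
\E_0L_{u,n}=1,\qquad\E_0L_{u,n}^2=(1+4\Delta^2)^n\le e^{4n\Delta^2}.
\]

\paragraph{The case $\alpha<16S$.}
Take any blocks of size $m=\lfloor K/S\rfloor\ge2$, and let $u_b$ be uniform in $A_b$. Whatever the graph, $V_t$ is a function of $r_1,\dots,r_{t-1}$ and the internal randomness of the policy. By Cauchy--Schwarz,
\[
\P(V_t\cap A_b=\{u_b\})=\frac1m\sum_{u\in A_b}\E_0\big[L_{u,t-1}\ind[V_t\cap A_b=\{u\}]\big]\le\sqrt{\frac{e^{4(t-1)\Delta^2}}m}.
\]
This is at most $m^{-1/4}\le2^{-1/4}$ whenever $t-1\le\log(m)/(8\Delta^2)$. Thus $\E\,\mathcal L_b\gtrsim\min\{T,\log(m)/\Delta^2\}$. Since $H\le16S\log(eK/S)\lesssim S\log m$, (L1) follows from \eqref{eq:blocks}.

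\paragraph{The case $\alpha\ge16S$.}
Let each block be a union of $q=\lfloor\alpha/S\rfloor\ge16$ groups of $G_{K,\alpha}$. Mark $h=\lfloor K/\alpha\rfloor$ arms in each group, and let $u_b$ be uniform over the $qh$ marked arms of $A_b$. Set
\[
n=\left\lfloor\min\left\{\frac{\log(h+1)}{4\Delta^2},\frac Tq\right\}\right\rfloor,\qquad N=\lfloor q/8\rfloor\,(n+1).
\]
No edge joins two groups, so we may generate the rewards as follows. Each group has its own i.i.d.\ sequence of reward vectors, and its next vector is used in each round in which one of its arms is pulled. The ratios $L_{u,n}$ now refer to these sequences.

List the pulls in $A_b$ up to round $T$ chronologically, breaking ties by arm index, and keep the first $N$ (or all, if there are fewer). For a group $g$ in $A_b$, let $E_g$ be the event that at least $n+1$ of the kept pulls lie in $g$. At most $q/8$ of these events can occur together, so $\sum_g\P_0(E_g)\le q/8$.

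The decision containing the $(n+1)$-th pull in $g$ is made when at most $n$ vectors of $g$ have been used. Hence $E_g$ does not depend on the vectors of $g$ beyond the first $n$. Let $\bar L_g$ be the average of $L_{u,n}$ over the marked arms $u$ of $g$. Then $\E_0\bar L_g^2\le1+(e^{4n\Delta^2}-1)/h\le2$, and
\[
\P(E_g\mid u_b\in g)=\E_0\big[\bar L_g\ind[E_g]\big]\le\sqrt{2\P_0(E_g)} .
\]
By concavity, the average of the right side over $g$ is at most $\sqrt{2/8}=\frac12$.

So with probability at least $\frac12$, at most $n$ of the kept pulls are pulls of $u_b$. On this event, if $N$ pulls were kept, at least $N-n$ of them are pulls of other arms. If fewer were kept, $u_b$ is missed in at least $T-n$ rounds. As $n\le\frac12\min\{N,T\}$, we conclude that
\[
\E\,\mathcal L_b\ge\frac14\min\{N,T\}\gtrsim\min\left\{T,\frac{q\log(h+1)}{\Delta^2}\right\}.
\]
Finally $Sq\log(h+1)\gtrsim\alpha\log(eK/\alpha)=H$, and (L1) follows from \eqref{eq:blocks}. \qed

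\subsection{Proof of (L2)}

The argument extends the two-armed lower bound with known gap of \cite{BPR13}. Several good arms are hidden among the probes, and the learner must decide whether one of them is still missing.

Let $p=\min\{\alpha,K-S\}$ and $k=\min\{S,\lceil p/2\rceil\}$. Then
\begin{equation}\label{eq:pk}
p\ge\frac\alpha2,\qquad p-k+1\ge\max\Big\{k,\frac p2\Big\},\qquad\frac kp\ge\frac S{2M}.
\end{equation}
Fix a set $P$ of $p$ probes. At least $S$ arms lie outside $P$. Give $S-k$ of them mean $\frac12+\Delta$, one of them mean $\frac12$, and the rest mean $\frac12-\Delta$. For $W\subseteq P$, the environment $\nu_W$ gives mean $\frac12+\Delta$ to the arms of $W$ and mean $\frac12-\Delta$ to those of $P\setminus W$. The arm of mean $\frac12$ has rank $S$ if $|W|=k-1$, and rank $S+1$ if $|W|=k$. In both cases $\Delta_*=\Delta$.

Let $N_a$ be the number of rounds in which arm $a$ is pulled. For $|W|=k-1$ and $|W'|=k$, the definition of $R$ gives
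\begin{equation}\label{eq:twosides}
\Delta\sum_{a\in P\setminus W}\E_WN_a\le R,\qquad\Delta\sum_{a\in W'}\E_{W'}[T-N_a]\le R .
\end{equation}
Choose $W$ uniformly among the $(k-1)$-subsets of $P$, choose $a$ uniformly in $P\setminus W$, and let $W'=W\cup\{a\}$. Given $W'$, the arm $a$ is uniform in $W'$. Write $\langle\cdot\rangle$ for the average over $(W,a)$. By \eqref{eq:pk}, \eqref{eq:twosides} and Markov's inequality,
\[
\langle\E_WN_a\rangle\le\frac{2R}{p\Delta},\qquad
\big\langle\P_W(N_a\ge T/2)+\P_{W'}(N_a<T/2)\big\rangle\le\frac{4R}{kT\Delta}.
\]
The environments $\nu_W$ and $\nu_{W'}$ differ only at the probe $a$, which is observed only when it is pulled. For the laws of the observed history, the chain rule gives
\[
\mathsf{KL}(\P_W\|\P_{W'})=\E_W[N_a]\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2\,\E_WN_a ,
\]
where we used $\log(1+x)\le x$ and $\Delta\le\frac14$. Lemma~\ref{lem:BH} and Jensen's inequality now give
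\[
\frac{4R}{kT\Delta}\ge\frac12\exp\Big(-\frac{32R\Delta}p\Big).
\]
With $y=R\Delta/p$, this implies $e^{40y}\ge8ye^{32y}\ge kT\Delta^2/p\ge ST\Delta^2/(2M)$. Since $y\ge0$ and $p\ge\alpha/2$, we obtain $R\ge\frac{\alpha}{80\Delta}\log_+\frac{ST\Delta^2}{2M}$. \qed

\section{Auxiliary Lemmata}\label{app:aux}

The first lemma is the dual form of the bound on fractional domination in \cite{HLNT18}. We include a proof for completeness.

\begin{lemma}\label{lem:turan}
Let $G$ have all self-loops and independence number at most $\alpha$. Let $A$ be a nonempty set of vertices with weights $x_a>0$, and write $x(U)=\sum_{a\in U\cap A}x_a$. Then some $v\in A$ satisfies $x(\Nout(v))\ge x(A)/(2\alpha)$.
\end{lemma}
\begin{proof}
Let $N(v)$ be the set of vertices of $A$ joined to $v$ in either direction, including $v$. Give each $v\in A$ an independent exponential clock of rate $x_v$. The vertices $v$ that ring first within $N(v)$ form an independent set. Taking the expectation of its size gives $\sum_{v\in A}x_v/x(N(v))\le\alpha$. By Cauchy--Schwarz,
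\[
\frac{x(A)^2}\alpha\le\sum_{v\in A}x_v\,x(N(v))\le2\sum_{v\in A}x_v\,x(\Nout(v))\le2x(A)\max_{v\in A}x(\Nout(v)).
\]
The middle inequality holds because $a\in N(v)$ implies $a\in\Nout(v)$ or $v\in\Nout(a)$.
\end{proof}

\begin{lemma}\label{lem:hoeffding}
Let $\hmu$ be the average of $n$ independent $[0,1]$-valued variables with mean $\mu$. For every $y\ge0$,
\[
\E(|\hmu-\mu|-y)_+\le\frac2{\sqrt n}e^{-2ny^2},\qquad\E(\hmu-\mu-y)_+^2\le\frac1{2n}e^{-2ny^2}.
\]
\end{lemma}
\begin{proof}
For $x\ge0$, Hoeffding's inequality gives $\P(\pm(\hmu-\mu)>y+x)\le e^{-2ny^2}e^{-2nx^2}$. Integrate over $x$, using $\int_0^\infty2e^{-2nx^2}dx=\sqrt{\pi/(2n)}$ and $\int_0^\infty2xe^{-2nx^2}dx=1/(2n)$.
\end{proof}

\begin{lemma}[Bretagnolle--Huber inequality; Theorem 14.2 in \cite{LS20}]\label{lem:BH}
For probability measures $\P$ and $\P'$ on the same space and any event $E$,
\[
\P(E)+\P'(E^c)\ge\tfrac12\exp\big(-\mathsf{KL}(\P\|\P')\big).
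\]
\end{lemma}

\end{document}
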